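\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\ts}{\theta^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathsf c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ch}{ch}

\title{Minimax Estimation Rates for Online Distributionally Robust LLM Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust versions of REBEL and DPO protect a language model against preference shift. We study how much data this protection costs. Sahu and Wells state $\widetilde O(d/n)$ bounds on the squared parameter error for Kullback--Leibler (KL) and Wasserstein ambiguity sets, and conjecture the same rate for $\chi^2$ and general $f$-divergences. We determine the minimax rates. For KL, we remove their noise condition and reduce the dependence on the exponential tilting constant $J$ from at least $J^2$ to $J/\log J$ for large $n$, which is optimal. For every smooth $f$ with $f''>0$, two explicit thresholds on the dual multiplier separate three regimes: rate $d/n$, rate $n^{-1/2}$, and no uniformly consistent estimator. The conjectured rate therefore holds on one side of a threshold and fails on the other. For Wasserstein sets we prove the rate $d/n+n^{-1/2}$ without dual regularity. We show that $n^{-1/2}$ cannot be improved uniformly, even under the hypotheses of their fast-rate theorem, and we recover $1/n$ for metrics such as edit distance. All upper bounds also hold for DPO.
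\end{abstract}

\section{Introduction}
Reinforcement learning from human feedback (RLHF) fits a policy to the preferences of one population, and the policy is then deployed on another. Distributionally robust optimization (DRO) responds by minimizing the worst expected loss over a ball around the training law. Xu et al.\ \cite{XVP25} applied this idea to Direct Preference Optimization (DPO) \cite{RSM23}. They obtained squared parameter error of order $n^{-1/2}$ and asked whether it can be improved. Sahu and Wells \cite{SW25} applied it to REBEL \cite{GCZ24}, an online method that regresses on reward differences.

The main results of \cite{SW25} are two $\widetilde O(d/n)$ bounds. The KL bound requires reward noise with zero third moment and nondegenerate square. Its constant is at least $J^2$, where $J=\exp(K_\ell/\underline\lambda)$, $K_\ell$ bounds the loss and $\underline\lambda$ bounds the dual multiplier from below. The Wasserstein bound requires a H\"older condition in the multiplier. Extensions to $\chi^2$, to general $f$-divergences and to DPO are conjectured there, and no lower bound is proved. This leaves the following question.

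\begin{center}
\emph{For which ambiguity sets is the parametric rate attainable, and what is the best rate otherwise?}
\end{center}

\noindent\textbf{Our contributions.} We keep the estimator of \cite{SW25} and write $\Lambda=K_\ell/\underline\lambda=\log J$.
\begin{enumerate}
\item \textbf{The optimal KL rate.} We prove a fast rate with no noise condition, no upper bound on the multiplier and no $\log n$ factor. It improves on \cite{SW25} by a factor of order at least $J$ at every sample size. For large $n$ it is $Jd/(n\log J)$, and we give a matching lower bound (Theorems~\ref{thm:kl} and~\ref{thm:lowf}).
\item \textbf{Three regimes for $f$-divergences.} There are explicit constants $\Lambda_0,\Lambda_\infty$ such that the minimax rate is $d/n$ below both, is $n^{-1/2}$ when $\Lambda_0<\Lambda<\Lambda_\infty$, and does not tend to zero above $\Lambda_\infty$ (Theorems~\ref{thm:slowf}, \ref{thm:fastf} and~\ref{thm:lowf}). For a $\chi^2$ ball of radius $\eps$, the transition is at $\Lambda=2(1+\eps)$.
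\item \textbf{The Wasserstein rate.} We improve the general bound from $\sqrt{d/n}$ to $d/n+n^{-1/2}$. A matching lower bound shows that \cite[Theorem 5.1]{SW25} cannot hold with a uniform constant. We prove an optimal $1/n$ rate when transport costs are separated (Theorems~\ref{thm:sloww}, \ref{thm:fastw} and~\ref{thm:loww}).
\item \textbf{Robust DPO.} The upper bounds cover the DPO loss, so they give the faster rates sought in \cite{XVP25} for KL sets and for separated transport costs.
\end{enumerate}

\subsection{Related Work}
\textbf{Robust RLHF and DPO:} The closest papers are \cite{SW25,XVP25}. Our model and coverage assumption come from them, as does the plan of combining duality with strong convexity. Localization \cite{BBM05} was applied to this problem in \cite{SW25}.

\textbf{Distributionally robust learning:} Duchi and Namkoong \cite{DN21} give minimax bounds for Cressie--Read robust risks, and asymptotic normality of the minimizer at a fixed regular law. Li \cite{Li26} shows that superlinear growth of $f$ governs whether the robust value can be estimated uniformly. The use of rare events in two of our lower bounds follows this line of work. Lee and Raginsky \cite{LR18} give $n^{-1/2}$ excess-risk bounds for Wasserstein balls, and Blanchet and Shapiro \cite{BS23} treat shrinking radii. We study the minimizer at a fixed radius, uniformly over laws.

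\textbf{Fast rates and instability:} Mandal \cite{Man26} obtains fast regret rates for robust policy learning under a margin condition, for KL balls and small $\chi^2$ balls. Guo et al.\ \cite{GWHB25} study rates and instability for a group DRO estimator. It is classical that a perturbation of size $\tau$ can move a minimizer by $\sqrt\tau$ under quadratic growth \cite{BS00}. We identify when sampling error has this effect for $f$-divergence and Wasserstein balls.

\section{Preliminaries}
\subsection{Notations}
We write $Pg=\int g\,dP$, and $wP$ for the measure with density $w$ with respect to $P$. The empirical measure is $P_n$, and $\|h\|_\Sigma^2=h^\top\Sigma h$. The symbol $\lesssim$ hides a universal constant. Constants $c,C$ may change from line to line and are universal unless we say otherwise.

\subsection{Divergences}
\begin{definition}[$f$-divergence ball]
Let $f\in C^2(0,\infty)$ satisfy $f''>0$ and $f(1)=f'(1)=0$. Values at $0$ and $\infty$ are limits. The ball of radius $\eps$ is
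\[
\cB(P)=\{wP:\ w\ge0,\ Pw=1,\ Pf(w)\le\eps\}.
\]
We assume $0<\eps<f(0)+f'(\infty)$, since a larger ball contains every $Q\ll P$.
\end{definition}

Let $\varphi=(f')^{-1}$ on $(f'(0),f'(\infty))$, extended by $0$ on the left and by $\infty$ on the right. On $(-\infty,f'(\infty))$, the conjugate $f^*(s)=\sup_{w\ge0}\{sw-f(w)\}$ has derivative $\varphi(s)$, and the supremum is attained at $w=\varphi(s)$.

\begin{definition}[Thresholds]
For $0\le a<1<b<\infty$, let
\[
\ch(a,b)=\frac{(b-1)f(a)+(1-a)f(b)}{b-a},\qquad \ch(a,\infty)=f(a)+(1-a)f'(\infty).
\]
This is the height at $1$ of a chord of $f$. It decreases in $a$ and increases in $b$. Define $b_\eps$ by $\ch(0,b_\eps)=\eps$, with $b_\eps=1$ if $f(0)=\infty$. Define $a_\eps$ by $\ch(a_\eps,\infty)=\eps$, with $a_\eps=1$ if $f'(\infty)=\infty$. Set
\begin{gather*}
\Lambda_0=f'(b_\eps)-f'(0),\qquad \Lambda_\infty=f'(\infty)-f'(a_\eps),\\
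\Lambda_{\min}=\inf\{f'(b)-f'(a):\ 0<a<1<b<\infty,\ \ch(a,b)=\eps\}.
\end{gather*}
\end{definition}

\begin{center}
\begin{tabular}{llcc}
\toprule
Divergence & $f(w)$ & $\Lambda_0$ & $\Lambda_\infty$\\
\midrule
KL & $w\log w-w+1$ & $\infty$ & $\infty$\\
$\chi^2$ & $(w-1)^2$ & $2(1+\eps)$ & $\infty$\\
Reverse KL & $w-1-\log w$ & $\infty$ & $e^\eps$\\
Squared Hellinger & $(\sqrt w-1)^2$ & $\infty$ & $1/(1-\eps/2)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}[Type-$p$ Wasserstein ball]
Let $\mathsf d$ be a metric on the sample space $\mathcal Z$, let $p\ge1$, and put $\cc=\mathsf d^p$. A \emph{plan} is a law $\pi$ on $\mathcal Z^2$ with first marginal $P$ and $\pi\cc\le\eps^p$. The ball $\cB(P)$ consists of the second marginals of plans. For $\gamma\in[0,1]$, the cost is \emph{$\gamma$-separated} if $\bar\cc=\sup\cc$ is finite and, for each $z$, distinct values of $\cc(z,\cdot)$ differ by at least $\gamma\bar\cc$.
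\end{definition}

An integer-valued metric of diameter $D$, such as Hamming or edit distance on strings of bounded length, is $D^{-p}$-separated.

\subsection{REBEL and DPO}\label{sec:losses}
Policies are log-linear: $\pi_\theta(a\mid x)\propto\exp\ip{\theta}{\psi(x,a)}$, with $\|\psi\|_2\le1$ and $\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$. A sample $z=(x,a^1,a^2,y)$ consists of a prompt, two responses and feedback. Put $v(z)=\psi(x,a^1)-\psi(x,a^2)$. The REBEL and DPO losses are, respectively,
\[
\ell_\theta(z)=\big(\eta^{-1}\ip{\theta-\theta_t}{v}-y\big)^2,\qquad
\ell_\theta(z)=\log\big(1+e^{-y\beta\ip{\theta-\theta_{\rm ref}}{v}}\big).
\]
For REBEL, $y$ is the reward difference $r^\star(x,a^1)-r^\star(x,a^2)$ plus conditionally mean-zero noise. For DPO, $y=\pm1$ and $\theta_{\rm ref}\in\Theta$.

\section{Distributionally Robust REBEL}
In round $t\in[T]$ the learner draws $n_t$ independent samples from a law $P=P_t^\circ$, under which the two responses are independent draws from $\pi_{\theta_t}$. This law may depend on earlier rounds. The robust losses are
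\[
\cL(\theta)=\sup_{Q\in\cB(P)}Q\ell_\theta,\qquad \cL_n(\theta)=\sup_{Q\in\cB(P_n)}Q\ell_\theta .
\]
Let $\ts_t$ and $\hat\theta_t$ minimize them over $\Theta$. For an $f$-divergence ball, the dual objective is
\[
\Psi(\theta,\lambda,u)=\lambda\eps+u+\lambda Pf^*\big((\ell_\theta-u)/\lambda\big),\qquad \lambda>0,\ u\in\mathbb R,
\]
and $\Psi_n$ is its empirical version.

\section{Theoretical Results}
Each assumption is imposed in every round. The first two are in force throughout.

\begin{assumption}[Loss]\label{as:loss}
We have $\ell_\theta(z)=l_z(\ip{\theta}{v(z)})\in[0,K_\ell]$, where $l_z$ is differentiable, $G$-Lipschitz and $\mu$-strongly convex on $\{\ip{\theta}{v(z)}:\theta\in\Theta\}$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cov}
$\Sigma_Q:=Q[vv^\top]\succeq\kappa I$ for all $Q\in\cB(P)$, where $\kappa>0$.
\end{assumption}

We state the bounds in terms of
\[
R^2=\max\{G^2/\mu^2,\ K_\ell/\mu\},\qquad \iota=\log(eT/\delta),\qquad\delta\in(0,1).
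\]

\begin{remark}
For REBEL, let $K_g$ bound the absolute residual; \cite{SW25} uses $K_g=8B/\eta+2F$, where $F$ bounds the reward. Then $K_\ell=K_g^2$, $G=2K_g/\eta$ and $\mu=2/\eta^2$, so $R=\eta K_g$. For DPO, $K_\ell=\log(1+e^{4\beta B})$, $G=\beta$ and $\mu=\beta^2e^{4\beta B}/(1+e^{4\beta B})^2$. Taking traces shows that $\kappa\le4/d$.
\end{remark}

\begin{assumption}[Multiplier, for $f$-divergences]\label{as:dual}
There are $\lambda^\star\ge K_\ell/\Lambda$ and $u^\star\in\mathbb R$ such that $w=\varphi((\ell_{\ts}-u^\star)/\lambda^\star)$ satisfies $Pw=1$ and $Pf(w)=\eps$.
\end{assumption}

\begin{remark}
These are the first-order conditions for minimizing $\Psi(\ts,\cdot,\cdot)$. When $f'(\infty)=\infty$, as for KL and $\chi^2$, the assumption says that this one dual problem has a minimizer with $\lambda^\star\ge\underline\lambda=K_\ell/\Lambda$. It is weaker than the KL hypothesis of \cite{SW25}, which confines the multiplier to $[\underline\lambda,\overline\lambda]$ for every $\theta$.
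\end{remark}

\begin{assumption}[Sample space, for Wasserstein balls]\label{as:metric}
Closed balls of $(\mathcal Z,\mathsf d)$ are compact, and each $\ell_\theta$ is upper semicontinuous.
\end{assumption}

This assumption is also made in \cite[Appendix D]{SW25}.

\subsection{``Slow Rate'' Estimation Errors}
The slow rates in \cite{SW25} have order $\sqrt{d\log n/n}$. In the next two bounds, the explicit factor $d$ multiplies only $1/n$.

\begin{theorem}[Slow rate, Wasserstein]\label{thm:sloww}
Under Assumption~\ref{as:metric}, for any $p\ge1$ and $\eps>0$, with probability at least $1-\delta$, for all $t\in[T]$,
\[
\|\hat\theta_t-\ts_t\|_2^2\lesssim\frac{R^2}{\kappa}\left(\frac d{n_t}+\sqrt{\frac{\iota}{n_t}}\right).
\]
\end{theorem}

\begin{theorem}[Slow rate, $f$-divergences]\label{thm:slowf}
Under Assumption~\ref{as:dual} with $\Lambda<\Lambda_\infty$, the same bound holds with a constant depending only on $(f,\eps,\Lambda)$.
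\end{theorem}

\begin{proof}[Proof sketch]
Apply the population adversary at $\ts$ to the sample. The resulting measure misses the empirical constraints by $O(n^{-1/2})$. There are at most two constraints, so the cost of repairing them does not involve $d$. What remains is a weighted regression, which Lemma~\ref{lem:loc} controls. The full proofs are in Appendices~\ref{app:f} and~\ref{app:w}.
\end{proof}

\section{``Fast Rate'' Estimation Errors}

\begin{theorem}[Fast rate, KL]\label{thm:kl}
Let Assumption~\ref{as:dual} hold for the KL ball, and put $J=e^\Lambda$. With probability at least $1-\delta$, the following hold for all $t\in[T]$.
\begin{enumerate}
\item[(a)] For every $n_t$,
\[
\|\hat\theta_t-\ts_t\|_2^2\lesssim\frac{R^2}{\kappa}\cdot\frac{J\,\big(d+(1+\log J)\,\iota\big)}{n_t}.
\]
\item[(b)] If $n_t\ge A(d+\iota)$, where $A$ depends only on $\eps,\Lambda,\kappa$ and $\mu R^2/K_\ell$, then
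\[
\|\hat\theta_t-\ts_t\|_2^2\lesssim\frac{R^2}{\kappa}\cdot\frac{J}{1+\log J}\cdot\frac{d+\iota}{n_t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Let $V$ be the variance of $\log w$ under $wP$. The curvature of the dual is proportional to $V$, and the noise condition in \cite{SW25} serves to bound it from below. However, the sampling error in the KL constraint is itself of order $\sqrt{JV/n}$. The two factors of $V$ cancel when we measure how far the adversary moves. The full proof is in Appendix~\ref{app:kl}.
\end{proof}

\begin{theorem}[Fast rate, $f$-divergences]\label{thm:fastf}
Let Assumption~\ref{as:dual} hold with $\Lambda<\min\{\Lambda_0,\Lambda_\infty\}$. With probability at least $1-\delta$, for all $t\in[T]$,
\[
\|\hat\theta_t-\ts_t\|_2^2\le C(f,\eps,\Lambda)\,\frac{R^2}{\kappa}\cdot\frac{d+\iota}{n_t}.
\]
\end{theorem}

\begin{theorem}[Fast rate, Wasserstein]\label{thm:fastw}
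Let Assumption~\ref{as:metric} hold, and let the cost be $\gamma$-separated with $\gamma>0$. With probability at least $1-\delta$, for all $t\in[T]$,
\[
\|\hat\theta_t-\ts_t\|_2^2\lesssim\frac{R^2\,\iota}{\kappa^2\gamma^2\,n_t}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Below both thresholds, the worst-case density stays away from $0$ and $\infty$. This makes the dual locally strongly convex. For transport, a change of multiplier changes all individual costs in the same direction. Separation then turns a small change in total cost into a small change in total variation. The full proofs are in Appendices~\ref{app:f} and~\ref{app:w}.
\end{proof}

\paragraph{Discussion.}
The bound in \cite[Theorem 5.2]{SW25} is at least a constant times
\[
\frac{R^2}{\kappa}\,J^2(1+\log J)\,\frac{d\log n_t+\log(T/\delta)}{n_t},
\]
and it diverges as the noise vanishes. Theorem~\ref{thm:kl} is smaller at every sample size and covers deterministic reward models. For $\chi^2$, Theorem~\ref{thm:fastf} gives the conjectured rate whenever $\underline\lambda>K_\ell/(2+2\eps)$. We next show that this threshold is sharp.

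\section{Minimax Lower Bounds}
A REBEL \emph{design} specifies $\mathcal Z,\psi,\Theta,\theta_t$ and $\eta$, with $\eta K_g\le R$. The design is known to the estimator. For an $f$-divergence ball, let
\[
\mathfrak M_n=\sup_{\rm designs}\ \inf_{\tilde\theta}\ \sup_P\ \E\|\tilde\theta-\ts(P)\|_2^2,
\]
where $P$ ranges over on-policy laws satisfying Assumptions~\ref{as:cov} and~\ref{as:dual}.

\begin{theorem}[Lower bounds, $f$-divergences]\label{thm:lowf}
Let $f\in C^3(0,\infty)$, $d\ge1$ and $\kappa\le c(f,\eps)/d$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $\Lambda>\Lambda_{\min}$, then $\mathfrak M_n\ge c(f,\eps,\Lambda)\,R^2d/(\kappa n)$.
\item[(b)] For KL with $\Lambda\ge5+4\eps$, we have $\mathfrak M_n\ge c(\eps)\,R^2Jd/(\kappa n\log J)$.
\item[(c)] If $\Lambda>\Lambda_0$, then $\mathfrak M_n\ge c(f,\eps,\Lambda)\,R^2/(\kappa\sqrt n)$.
\item[(d)] If $\Lambda>\Lambda_\infty$, then $\mathfrak M_n$ is at least a positive constant independent of $n$.
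\end{enumerate}
\end{theorem}

Integrating the tails of our upper bounds shows that (b) is tight, that (a) is tight below both thresholds, and that (c) is tight below $\Lambda_\infty$. For $\chi^2$ with $\eps<1$ we have $\Lambda_{\min}=4\sqrt\eps$. The minimax rate is then $d/n$ for $4\sqrt\eps<\Lambda<2(1+\eps)$, and it is $n^{-1/2}$ for $\Lambda>2(1+\eps)$. Part (c) persists under the noise condition of \cite{SW25}; see Remark~\ref{rem:noise}.

\begin{theorem}[Lower bound, Wasserstein]\label{thm:loww}
Let $p\ge1$, $\kappa\le1/150$, $0\le\gamma\le1/16$ and $n\ge1$. There are a REBEL design with $d=1$, $\eta=1$ and $K_g\le3$, a compact metric with $\gamma$-separated cost, a radius, and two laws satisfying Assumptions~\ref{as:cov} and~\ref{as:metric}, with the following property. For every estimator $\tilde\theta$, under one of the two laws, with probability at least $1/4$,
\[
|\tilde\theta-\ts|^2\gtrsim\frac1\kappa\min\left\{\frac1{\sqrt n},\ \frac1{\kappa\gamma^2n}\right\}.
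\]
For $\gamma=0$, the design can be chosen to have two further properties.
\begin{enumerate}
\item[(i)] For every center and every $\theta\in\Theta$, all optimal dual multipliers lie in $[0,7]$.
\item[(ii)] For every $z$ and $\theta$, the gradient $\nabla_\theta\ell_\theta(z')$ is the same at all maximizers $z'$ of $\ell_\theta(z')-\Delta\cc(z,z')$. It is Lipschitz in $\Delta\ge0$ with a universal constant.
\end{enumerate}
\end{theorem}

\begin{remark}[The Wasserstein fast rate of \cite{SW25}]
Fix $\kappa$, take $\gamma=0$ and let $n\ge\kappa^{-2}$. Properties (i) and (ii) give the dual bound and the H\"older condition of \cite[Theorem 5.1]{SW25}, with exponent $1$. All constants in that theorem, including $B$ and $F$, stay bounded as $n$ grows. Its $O(1/n)$ conclusion therefore cannot hold with a constant depending only on those quantities. Its proof controls empirical minus population gradients at a common multiplier, but the population gradient need not vanish at the empirical multiplier. Our design varies with $n$, so we make no claim about asymptotics at a fixed instance.
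\end{remark}

\section{Conclusion}
We obtained matching upper and lower bounds for robust REBEL. For KL, the cost of robustness is the factor $J/\log J$. For general $f$, the parametric rate holds when the multiplier bound keeps the worst-case density away from $0$ and $\infty$. For Wasserstein balls, it holds when costs are separated and fails in general.

Some cases remain open. We do not determine the rate exactly at the thresholds. The classes in Theorem~\ref{thm:lowf} bound the multiplier only at the optimum. Theorem~\ref{thm:loww} uses a worst-case metric, and particular metrics may allow better rates. Finally, our lower bounds concern REBEL and not DPO.

\appendix
\part*{Appendix}

\section{Auxiliary Technical Tools}

\begin{lemma}[Transport duality; {\cite[Theorem 1]{BM19}}]\label{lem:ot}
Under Assumptions~\ref{as:loss} and~\ref{as:metric}, for any center $P$,
\[
\sup_{Q\in\cB(P)}Q\ell_\theta=\min_{\Delta\ge0}\Big\{\Delta\eps^p+\int\sup_{z'}[\ell_\theta(z')-\Delta\cc(z,z')]\,P(dz)\Big\}.
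\]
A plan $\pi$ and a multiplier $\Delta$ are both optimal if and only if $z'$ attains the inner supremum $\pi$-almost surely and $\Delta(\pi\cc-\eps^p)=0$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
The following hold for an i.i.d.\ sample of size $n$.
\begin{enumerate}
\item[(a)] \cite{Bou02} Let $S=\sup_g|(P_n-P)g|$ over a separable class with $|g|\le M$ and $\Var g\le\sigma^2$. With probability at least $1-e^{-\iota}$, $S\le2\E S+C(\sigma\sqrt{\iota/n}+M\iota/n)$.
\item[(b)] \cite[Theorem 4.12]{LT91} If the $\phi_i$ are $L$-Lipschitz with $\phi_i(0)=0$ and the $\epsilon_i$ are independent random signs, then $\E\sup_x|\sum_i\epsilon_i\phi_i(x_i)|\le2L\,\E\sup_x|\sum_i\epsilon_ix_i|$ over any bounded subset of $\mathbb R^n$.
\item[(c)] \cite{Mas90} With probability at least $1-2e^{-\iota}$, the empirical distribution function of a real sample is uniformly within $\sqrt{\iota/(2n)}$ of the true one.
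\item[(d)] \cite[Theorem 5.1.1]{Tro15} If $0\preceq X_i\preceq LI_k$ and $\E X_i=I_k$, then $\frac1n\sum_iX_i\succeq\frac12I_k$ with probability at least $1-ke^{-n/(8L)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Le Cam and Assouad; {\cite[Chapter 2]{Tsy09}}]\label{lem:test}
If two sample laws have total variation distance at most $1/2$, then under one of them any estimator errs by at least half the distance between their targets, with probability at least $1/4$. If the targets form a cube $\{\pm\sigma\}^d$ and neighboring sample laws have total variation distance at most $1/2$, then the maximal mean squared error is at least $d\sigma^2/4$. The distance condition holds when $n\KL(P\|P')\le1/2$.
\end{lemma}

\section{Localization and the Worst-Case Density}
We condition on the past and drop the index $t$. Each upper bound is proved for arbitrary $\iota\ge1$ with failure probability $Ce^{-\iota}$. Multiplying $\iota$ by a constant and taking a union bound over rounds gives the stated results.

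Write $g_\theta=\ell_\theta-\ell_{\ts}$ and $\hat g=g_{\hat\theta}$. If $\hat Q\in\cB(P_n)$ attains $\cL_n(\ts)$, then
\begin{equation}\label{eq:basic}
\hat Q\hat g\le\cL_n(\hat\theta)-\cL_n(\ts)\le0.
\end{equation}
Assumption~\ref{as:loss} gives $|\ip{\theta-\ts}{v}|\le2G/\mu\le2R$. Hence, always,
\begin{equation}\label{eq:trivial}
\|\hat\theta-\ts\|_2^2\le4R^2/\kappa.
\end{equation}

\begin{lemma}[Weighted localization]\label{lem:loc}
Let $0\le w\le b$, $Pw=1$ and $Q=wP$. Suppose that $\Sigma=\Sigma_Q\succ0$ and that $\ts$ minimizes $Q\ell_\theta$ over $\Theta$. Put $r^2=C_0R^2b(d+\iota)/n$, with $C_0$ a large universal constant. With probability at least $1-2e^{-\iota}$, every $\theta\in\Theta$ with $\|\theta-\ts\|_\Sigma\ge r$ satisfies
\[
P_n[wg_\theta]\ge\tfrac\mu8\|\theta-\ts\|_\Sigma^2,\qquad P_n[wg_\theta^2]\le2G^2\|\theta-\ts\|_\Sigma^2 .
\]
\end{lemma}

\begin{proof}
For $h\in\Theta-\ts$, let
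\[
X(h)=(P_n-P)[w\ip{\nabla\ell_{\ts}}{h}],\qquad Y(h)=(P_n-P)[w\ip hv^2].
\]
Take suprema over such $h$ with $\|h\|_\Sigma\le r$. Since $P[w^2\|v\|_{\Sigma^{-1}}^2]\le bd$, Cauchy--Schwarz gives $\E\sup|X|\le Gr\sqrt{bd/n}$. The quantity $w\ip hv^2$ is a $4R$-Lipschitz function of $w\ip hv$. Symmetrization and Lemma~\ref{lem:conc}(b) therefore give $\E\sup|Y|\le16Rr\sqrt{bd/n}$.

The two classes have variances at most $bG^2r^2$ and $4bR^2r^2$, and are bounded by $2bGR$ and $4bR^2$. By Lemma~\ref{lem:conc}(a),
\[
\frac{\sup|X|}G+\frac{\sup|Y|}R\le C\Big(r\sqrt{\frac{b(d+\iota)}n}+\frac{Rb\iota}n\Big)\le\frac{Cr^2}{R\sqrt{C_0}}.
\]
As $G\le\mu R$, we get $\sup|X|\le\mu r^2/8$ and $\sup|Y|\le r^2/2$.

If $\|h\|_\Sigma\ge r$, then $rh/\|h\|_\Sigma\in\Theta-\ts$. Homogeneity gives $|X(h)|\le\mu\|h\|_\Sigma^2/8$ and $|Y(h)|\le\|h\|_\Sigma^2/2$. The claims now follow from
\[
g_\theta\ge\ip{\nabla\ell_{\ts}}h+\tfrac\mu2\ip hv^2,\qquad Q\ip{\nabla\ell_{\ts}}h\ge0,\qquad|g_\theta|\le G|\ip hv|.\qedhere
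\]
\end{proof}

In each application $Q\in\cB(P)$. We write $N=\|\hat\theta-\ts\|_{\Sigma_Q}$, so that $\|\hat\theta-\ts\|_2^2\le N^2/\kappa$.

\begin{lemma}[Worst-case density]\label{lem:density}
Consider an $f$-divergence ball with any center $P$.
\begin{enumerate}
\item[(a)] We have $\cL(\theta)\le\Psi(\theta,\lambda,u)$. If $w=\varphi((\ell_\theta-u)/\lambda)$ satisfies $Pw=1$ and $Pf(w)=\eps$, then equality holds and $wP$ attains $\cL(\theta)$.
\item[(b)] Under Assumption~\ref{as:dual}, $s=(\ell_{\ts}-u^\star)/\lambda^\star$ satisfies $f'(b_\eps)-\Lambda\le s\le f'(a_\eps)+\Lambda$ almost surely.
\item[(c)] If also $\operatorname{ess\,sup}s<f'(\infty)$, then $\ts$ minimizes $Q\ell_\theta$ over $\Theta$, where $Q=\varphi(s)P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate $w'(\ell_\theta-u)\le\lambda f(w')+\lambda f^*((\ell_\theta-u)/\lambda)$ for a feasible $w'$. Equality holds for $w'=w$.

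For (b), let $a<1<b$ be the essential infimum and supremum of $w=\varphi(s)$. Convexity gives
\[
\eps=Pf(w)\le\ch(a,b)\le\min\{\ch(0,b),\ch(a,\infty)\}.
\]
Thus $b\ge b_\eps$ and $a\le a_\eps$, so $\operatorname{ess\,sup}s\ge f'(b_\eps)$ and $\operatorname{ess\,inf}s\le f'(a_\eps)$. The oscillation of $s$ is at most $\Lambda$, which proves (b).

For (c), the function $\Psi(\cdot,\lambda^\star,u^\star)$ lies above $\cL$ and touches it at $\ts$, so it is minimized at $\ts$. Its gradient there is $Q\nabla\ell_{\ts}$, by dominated convergence. Hence $\ts$ satisfies the first-order condition for the convex function $Q\ell_\theta$.
\end{proof}

\section{Proofs for $f$-Divergence DRO-REBEL}\label{app:f}
Here constants depend on $(f,\eps,\Lambda)$. Put $\tau=\sqrt{\iota/n}$. By \eqref{eq:trivial}, we may assume that $\tau$ is smaller than any given constant.

Since $\Lambda<\Lambda_\infty$, Lemma~\ref{lem:density}(b) places $s$ in a fixed compact subset of $(-\infty,f'(\infty))$. So $s$, $w$ and $f(w)$ are bounded, and Lemma~\ref{lem:loc} applies with $b\le C$. Hoeffding's inequality gives
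\begin{equation}\label{eq:hoeff}
|P_nw-1|+|P_nf(w)-\eps|+|\Var_{P_n}s-\Var_Ps|\le C\tau .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:slowf}]
The difference $\Psi_n(\ts,\lambda^\star,u^\star)-P_n[w\ell_{\ts}]$ has mean zero by Lemma~\ref{lem:density}(a). It averages variables of range at most $2bK_\ell$, because $f^*$ is $b$-Lipschitz on the range of $s$. Hoeffding's inequality gives
\[
\cL_n(\ts)\le P_n[w\ell_{\ts}]+CK_\ell\tau .
\]
We next make $w$ feasible by mixing it with a constant. Let $\alpha=C_1\tau\le1$ and
\[
w'=(1-\alpha)w+\alpha w_0,\qquad w_0=1+(1-\alpha)(1-P_nw)/\alpha .
\]
Then $P_nw'=1$. For large $C_1$, \eqref{eq:hoeff} gives $w_0>0$, $f(w_0)\le\eps/2$ and
\[
P_nf(w')\le(1-\alpha)(\eps+C\tau)+\alpha\eps/2\le\eps .
\]
Hence $\cL_n(\hat\theta)\ge P_n[w'\ell_{\hat\theta}]\ge P_n[w\ell_{\hat\theta}]-\alpha bK_\ell$. Since $\cL_n(\hat\theta)\le\cL_n(\ts)$, we obtain $P_n[w\hat g]\le CK_\ell\tau$. Lemma~\ref{lem:loc} yields $N^2\le r^2+CR^2\tau$.
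\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fastf}]
Now $s$ lies in a fixed compact subinterval of $(f'(0),f'(\infty))$. On a slightly larger interval $I$, both $\varphi$ and $\varphi'$ lie in $[c,C]$. Thus
\[
\eps=Pf(w)\le C\Var_Pw\le C\Var_Ps,
\]
and \eqref{eq:hoeff} gives $\Var_{P_n}s\ge c$.

Put $\sigma=(s-u)/\lambda$ and $\Phi(\lambda,u)=\lambda\eps+u+\lambda P_nf^*(\sigma)$. On a disc of fixed radius about $(1,0)$ we have $\sigma\in I$, and
\[
\nabla\Phi=\big(\eps-P_nf(\varphi(\sigma)),\ 1-P_n\varphi(\sigma)\big),\qquad
\nabla^2\Phi=\frac1\lambda P_n\left[\varphi'(\sigma)\begin{pmatrix}\sigma^2&\sigma\\ \sigma&1\end{pmatrix}\right].
\]
Without the weight $\varphi'(\sigma)$, the averaged matrix has bounded trace and determinant $\Var_{P_n}\sigma\ge c$. So $\nabla^2\Phi\succeq cI_2$ on the disc. Also $\|\nabla\Phi(1,0)\|\le C\tau$ by \eqref{eq:hoeff}. Therefore $\Phi$ has a stationary point within $C\tau$ of $(1,0)$.

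At that point, $\hat w=\varphi(\sigma)$ satisfies both empirical constraints and $|\hat w-w|\le C\tau w$. By Lemma~\ref{lem:density}(a), $\hat wP_n$ attains $\cL_n(\ts)$. If $N\ge r$, then \eqref{eq:basic} and Lemma~\ref{lem:loc} give
\[
\tfrac\mu8N^2\le P_n[(w-\hat w)\hat g]\le C\tau\,(P_n[w\hat g^2])^{1/2}\le C\tau GN .
\]
Thus $N^2\le r^2+CR^2\tau^2$.
\end{proof}

\section{Proof of ``Fast Rate'' KL-DRO-REBEL}\label{app:kl}
Here $s=\log w$ has oscillation at most $\Lambda$, so $w\le J$. Put
\[
Q=wP,\qquad\xi=s-\eps,\qquad V=Q\xi^2,\qquad\bar\Lambda=1+\Lambda,\qquad\tau=J\iota/n .
\]
Then $Q\xi=0$ and $|\xi|\le\Lambda$. For $|x|\le\Lambda$ we have $4\sinh^2(x/2)\le Jx^2\min\{1,\Lambda^{-2}\}$. Taking independent copies $s,s'$ under $Q$ gives
\begin{equation}\label{eq:var}
\eps\le\Var_Pw=\tfrac12\,\E\big[4\sinh^2((s-s')/2)\big]\le4JV/\bar\Lambda^2,
\end{equation}
where the first inequality is $\KL\le\chi^2$. Bernstein's inequality now gives
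\begin{equation}\label{eq:bern}
\begin{gathered}
|P_nw-1|\le C(\sqrt{V\tau}/\bar\Lambda+\tau),\qquad |P_n[w\xi]|\le C(\sqrt{V\tau}+\Lambda\tau),\\
|P_n[w\xi^2]-V|\le C\Lambda(\sqrt{V\tau}+\Lambda\tau).
\end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:kl}(a)}
By \eqref{eq:trivial}, we may assume that $\bar\Lambda\tau$ is small. Then $|P_nw-1|\le1/2$.

For $\sigma\ge0$, let $Q_\sigma\propto e^{\sigma s}P_n$, and let $Q_\infty$ be the limit. The function $D(\sigma)=\KL(Q_\sigma\|P_n)$ is continuous on $[0,\infty]$, with $D(0)=0$ and $D'(\sigma)=\sigma\Var_{Q_\sigma}s$. Choose $\hat\sigma$ with $D(\hat\sigma)=\eps$, or put $\hat\sigma=\infty$ if $D(\infty)\le\eps$.

The law $\hat Q=Q_{\hat\sigma}$ attains $\cL_n(\ts)$. For finite $\hat\sigma$ this is Lemma~\ref{lem:density}(a). Otherwise $\hat Q$ is feasible and is supported on the largest observed loss. Since $D(1)=\eps+P_n[w\xi]/P_nw-\log P_nw$, we have
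\begin{equation}\label{eq:budget}
|D(\hat\sigma)-D(1)|\le|\eps-D(1)|\le C(\sqrt{V\tau}+\bar\Lambda\tau).
\end{equation}
Let $H^2=\sum_i(\sqrt{\hat q_i}-\sqrt{q_i})^2$, where $\hat q_i$ and $q_i$ are the weights of $\hat Q$ and $Q_1$. This is at most the KL divergence in either direction. We claim that $H^2\le C\bar\Lambda\tau$. Let $C_1$ be a large constant.

\emph{Case 1: $V\le C_1\bar\Lambda^2\tau$.} For $\sigma<\sigma'\le\infty$, the Pythagorean identity (cf.\ \cite{Csi75}) reads
\[
D(\sigma')-D(\sigma)=\KL(Q_{\sigma'}\|Q_\sigma)+\sigma\,(Q_{\sigma'}-Q_\sigma)s .
\]
The last term is nonnegative, so \eqref{eq:budget} proves the claim.

\emph{Case 2: $V>C_1\bar\Lambda^2\tau$.} By \eqref{eq:bern}, $\Var_{Q_1}s\in[V/4,4V]$. For $|\sigma-1|\le1/(2\bar\Lambda)$, the density $dQ_\sigma/dQ_1$ lies in $[e^{-1/2},e^{1/2}]$. On this interval, therefore, $\Var_{Q_\sigma}s\le CV$ and $D'(\sigma)\ge cV$. Moreover,
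\[
|\eps-D(1)|\le C\sqrt{V\tau}\le CV/(\sqrt{C_1}\,\bar\Lambda).
\]
So $\hat\sigma$ lies in the interval and $|\hat\sigma-1|\le C\sqrt{\tau/V}$. Consequently,
\[
H^2\le\KL(\hat Q\|Q_1)=\int_1^{\hat\sigma}(\sigma-1)\Var_{Q_\sigma}s\,d\sigma\le C\tau .
\]
This proves the claim.

Finally, $\hat q_i-q_i=2\sqrt{q_i}(\sqrt{\hat q_i}-\sqrt{q_i})+(\sqrt{\hat q_i}-\sqrt{q_i})^2$. Together with \eqref{eq:basic}, this gives
\[
Q_1\hat g\le2H(Q_1\hat g^2)^{1/2}+K_\ell H^2 .
\]
Apply Lemma~\ref{lem:loc} with $b=J$. If $N\ge r$, then $\mu N^2\le C(HGN+K_\ell H^2)$. Hence $N^2\le r^2+CR^2\bar\Lambda\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:kl}(b)}
Let $A$ denote constants that depend only on $\eps,\Lambda,\kappa,\mu R^2/K_\ell$ and are nondecreasing in $\Lambda$. Since $e^\Lambda/(1+\Lambda)$ increases, we may take $\Lambda=K_\ell/\lambda^\star$. If $\Lambda\le1$, part (a) suffices. So assume $\Lambda\ge1$, and note that $\lambda^\star\le\mu R^2/\Lambda$.

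\emph{A joint norm.} For $\zeta=(h,\alpha,\beta)=(\theta-\ts,\lambda-\lambda^\star,u-u^\star)$, define
\[
m_\zeta=\ip{\nabla\ell_{\ts}}h-\alpha s-\beta,\qquad e_\zeta=m_\zeta^2/\lambda^\star+\mu\ip hv^2,\qquad|\zeta|^2=Qe_\zeta .
\]
Comparing standard deviations under $Q$ gives
\begin{equation}\label{eq:alpha}
|\alpha|\sqrt V\le(Qm_\zeta^2)^{1/2}+G\|h\|_{\Sigma_Q}\le2R\sqrt\mu\,|\zeta| .
\end{equation}
Thus $|\cdot|$ is a norm on $\mathbb R^{d+2}$. We also have $\|h\|_2\le|\zeta|/\sqrt{\mu\kappa}$ and $|m_\zeta-Qm_\zeta|\le4G\|h\|_2+\Lambda|\alpha|$. With $V\ge\eps/J$ from \eqref{eq:var}, these give, almost surely,
\begin{equation}\label{eq:sup}
|m_\zeta|+|\alpha|\le A\sqrt{\lambda^\star}\,|\zeta|,\qquad we_\zeta\le A|\zeta|^2 .
\end{equation}

\emph{A basic inequality.} Suppose that $\theta\in\Theta$ and $|m_\zeta|,|\alpha|\le\lambda^\star/2$. Strong convexity gives $\ell_\theta-u\ge\lambda s+m_\zeta+\frac\mu2\ip hv^2$. Since $e^x\ge1+x+x^2/3$ on $[-1,1]$,
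\[
\lambda e^{(\ell_\theta-u)/\lambda}\ge we^{m_\zeta/\lambda}\big(\lambda+\tfrac\mu2\ip hv^2\big)\ge w\big(\lambda+m_\zeta+\tfrac16e_\zeta\big).
\]
We have $f^*(x)=e^x-1$, and $P[wm_\zeta]\ge-\alpha\eps-\beta$ by Lemma~\ref{lem:density}(c). Therefore
\begin{equation}\label{eq:joint}
\Psi_n(\theta,\lambda,u)-\Psi_n(\ts,\lambda^\star,u^\star)\ge(P_n-P)[wm_\zeta]+\alpha(P_nw-1)+\tfrac16P_n[we_\zeta].
\end{equation}

\emph{Concentration.} Let $n\ge A(d+\iota)$. By \eqref{eq:sup} and Lemma~\ref{lem:conc}(d), $P_n[we_\zeta]\ge|\zeta|^2/2$ for all $\zeta$.

For $|\zeta|\le1$, the functions $m_\zeta$ lie in a ball of radius $\sqrt{\lambda^\star}$ in a subspace of $L^2(Q)$ of dimension at most $d+2$. Expanding in an orthonormal basis gives $\E\sup|(P_n-P)[wm_\zeta]|\le\sqrt{\lambda^\star J(d+2)/n}$. The variances are at most $J\lambda^\star$. Lemma~\ref{lem:conc}(a), together with \eqref{eq:bern}, \eqref{eq:alpha} and \eqref{eq:sup}, gives for all $\zeta$
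\[
|(P_n-P)[wm_\zeta]|+|\alpha(P_nw-1)|\le\Big(CR\sqrt{\frac{\mu J(d+\iota)}{\Lambda n}}+\frac{A\sqrt{\lambda^\star}\,\iota}n\Big)|\zeta|\le\rho|\zeta| ,
\]
where $\rho=C'R\sqrt{\mu J(d+\iota)/(\Lambda n)}$.

\emph{Conclusion.} For $n\ge A(d+\iota)$, \eqref{eq:sup} shows that \eqref{eq:joint} applies when $|\zeta|=24\rho$. Its right side is then at least $-24\rho^2+48\rho^2=24\rho^2$. As $\Psi_n$ is jointly convex, the left side is at least $24\rho^2$ whenever $|\zeta|\ge24\rho$.

If $\sqrt\mu\,N\ge24\rho$, this holds at $\theta=\hat\theta$ for all $(\lambda,u)$. By strong duality, $\cL_n=\inf_{\lambda>0,u}\Psi_n$ \cite[Proposition 1]{DN21}. We would get $\cL_n(\hat\theta)>\cL_n(\ts)$, a contradiction. Hence $N^2\le CR^2J(d+\iota)/(\Lambda n)$. \qed

\section{Proofs for Wasserstein-DRO-REBEL}\label{app:w}
The set of plans is convex and weakly closed. It is tight by Markov's inequality, since closed balls are compact. The payoff is continuous and convex in $\theta$, and upper semicontinuous and affine in the plan. Sion's theorem \cite{Sio58} therefore gives a saddle point $(\ts,\pi^\star)$.

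Let $Q$ be the second marginal of $\pi^\star$, and let $\Delta^\star$ be an optimal multiplier at $\ts$. For the analysis only, draw $Z_i'$ so that the pairs $(Z_i,Z_i')$ are i.i.d.\ from $\pi^\star$. Let $\pi_n$ and $Q_n$ be the empirical laws of the pairs and of the $Z_i'$. Lemma~\ref{lem:loc} applies to the sample $(Z_i')$ with $w=1$.

Apply Lemma~\ref{lem:conc}(c) to the costs $\cc(Z_i,Z_i')$ and integrate by parts. Simultaneously for all $M$ and all continuous nondecreasing $\phi$ with values in $[0,M]$,
\begin{equation}\label{eq:dkw}
|(\pi_n-\pi^\star)\phi(\cc)|\le M\tau,\qquad\tau=\sqrt{\iota/(2n)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sloww}]
By Lemma~\ref{lem:ot}, $Z_i'$ maximizes $\ell_{\ts}-\Delta^\star\cc(Z_i,\cdot)$, and $\Delta^\star\eps^p=\Delta^\star\pi^\star\cc$. Comparing $Z_i'$ with $Z_i$ shows that $\Delta^\star\cc\le K_\ell$ almost surely under $\pi^\star$. Thus
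\[
\cL_n(\ts)\le Q_n\ell_{\ts}+(\pi^\star-\pi_n)\min\{\Delta^\star\cc,K_\ell\}\le Q_n\ell_{\ts}+K_\ell\tau .
\]
For any $\theta$ and $\Delta$, the inner supremum at $Z_i$ is nonnegative and is at least $\ell_\theta(Z_i')-\Delta\cc(Z_i,Z_i')$. It is therefore at least $\ell_\theta(Z_i')-\min\{\Delta\cc(Z_i,Z_i'),K_\ell\}$. Also $\Delta\eps^p\ge\pi^\star\min\{\Delta\cc,K_\ell\}$. By \eqref{eq:dkw}, $\cL_n(\theta)\ge Q_n\ell_\theta-K_\ell\tau$.

Hence $Q_n\hat g\le2K_\ell\tau$, and Lemma~\ref{lem:loc} gives $N^2\le r^2+16R^2\tau$. This proves the theorem when $\iota\le n$. Otherwise use \eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fastw}]
Let $\hat\pi=\frac1n\sum_i\delta_{Z_i}\otimes\hat\pi_i$ and $\hat\Delta$ be optimal for the center $P_n$ at $\ts$. We view $\hat\pi$ as obtained from $\pi_n$ by rerouting mass from $Z_i'$ to points $z''\sim\hat\pi_i$. Put $e=\cc(Z_i,z'')-\cc(Z_i,Z_i')$. The optimality of both destinations gives
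\[
\hat\Delta e\le\ell_{\ts}(z'')-\ell_{\ts}(Z_i')\le\Delta^\star e .
\]
Reroutings with $e=0$ change neither loss nor cost, so we undo them. We claim that $\hat\pi$ can be chosen so that all remaining $e$ have one sign and $\hat\pi\cc$ lies between $\pi_n\cc$ and $\pi^\star\cc$.
\begin{itemize}
\item If $\hat\Delta>\Delta^\star$, then $e\le0$ and $\pi^\star\cc\le\eps^p=\hat\pi\cc\le\pi_n\cc$.
\item If $\hat\Delta<\Delta^\star$, then $e\ge0$ and $\pi_n\cc\le\hat\pi\cc\le\eps^p=\pi^\star\cc$.
\item If $\hat\Delta=\Delta^\star$, let $c^\circ=\eps^p$ when $\Delta^\star>0$, and $c^\circ=\min\{\pi_n\cc,\eps^p\}$ otherwise. Then $c^\circ$ lies between $\pi_n\cc$ and $\hat\pi\cc$, and also between $\pi_n\cc$ and $\pi^\star\cc$. Keep only the reroutings with the sign of $c^\circ-\pi_n\cc$, and scale down their mass until the total cost is $c^\circ$. The new plan is optimal by Lemma~\ref{lem:ot}.
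\end{itemize}
Each remaining rerouting has $|e|\ge\gamma\bar\cc$. By \eqref{eq:dkw}, the rerouted mass is at most $|\pi_n\cc-\pi^\star\cc|/(\gamma\bar\cc)\le\tau/\gamma$. Since $|\hat g|\le2GN/\sqrt\kappa$, \eqref{eq:basic} gives $Q_n\hat g\le4\tau GN/(\gamma\sqrt\kappa)$. Lemma~\ref{lem:loc} yields
\[
N^2\le r^2+\frac{CR^2\iota}{\kappa\gamma^2n}.
\]
The term $r^2$ is absorbed because $d\le4/\kappa$ and $\gamma\le1$.
\end{proof}

\section{Proof of the $f$-Divergence Lower Bounds}
We take $\eta=1$, $\theta_t=0$ and $K_g\le2$. Multiplying the feedback and $\Theta$ by a common factor rescales $\ts$ and $K_g$ and preserves $\kappa$ and $\Lambda$. This gives general $R$.

\subsection{The design}
Let $x$ be uniform on the sphere of radius $\sqrt d$. Take actions $j\in\{1,\dots,M\}$, with $M$ even, and $\psi(x,j)=\nu jx/M$, where $\nu\le d^{-1/2}$. The current policy is uniform. Put $U=(a^1-a^2)x/M$ and $\vartheta=\nu\theta$, so that the loss is $(\ip\vartheta U-y)^2$. Let $B=h_0/(\nu\sqrt d)$ for a small $h_0>0$. With $|y|\le1$, we may take $K_\ell=(1+h_0)^2$.

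There is $c_1=c_1(f,\eps)>0$ such that $P(E)\ge1-c_1$ and $Q\in\cB(P)$ imply $Q(E)\ge c_1$. Indeed, Jensen's inequality gives
\[
\eps\ge P(E)f\Big(\frac{Q(E)}{P(E)}\Big)+P(E^c)f\Big(\frac{Q(E^c)}{P(E^c)}\Big),
\]
and the right side tends to $f(0)+f'(\infty)>\eps$ as $P(E)\to1$ and $Q(E)\to0$.

For a unit vector $e$ and $0<\rho\le1/2$, we have $\Pr(|\ip Ue|\le\rho/M)\le1/M+C\rho$, uniformly in $d$. Choose $M$ and $\rho$ so that this is at most $c_1/2$. Then $\Sigma_Q\succeq c_2\nu^2I$ throughout the ball, with $c_2=c_1\rho^2/M^2$. Taking $\nu^2=\kappa/c_2$ gives Assumption~\ref{as:cov} whenever $\kappa\le c_2/d$.

Under the law $P_{q,\alpha}$, given the prompt and responses, let $y=\pm1$ with probabilities $q(1\pm\ip\alpha U)/2$, and let $y=0$ otherwise. This corresponds to the linear reward $r^\star=q\ip\alpha\psi/\nu$.

Take $\alpha=\omega e$ and $\vartheta=\tau e$, and put $U_e=\ip Ue$ and $w=\varphi((\ell_\theta-u)/\lambda)$. Consider the system
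\begin{equation}\label{eq:kkt}
F_1:=Pw=1,\qquad F_2:=Pf(w)=\eps,\qquad F_3:=P[w(y-\tau U_e)U_e]=0 .
\end{equation}
The components of $P[w\nabla\ell_\theta]$ orthogonal to $e$ vanish by symmetry. By Lemma~\ref{lem:density}(a), a solution with small $\tau$ is a saddle point, so $\ts=\tau e/\nu$. Assumption~\ref{as:dual} then holds if $(1+h_0)^2/\lambda\le\Lambda$.

Call a solution with $\tau=\omega=0$ a \emph{base point}, and let $b$ be its weight on $\{y\neq0\}$. The system is $C^2$ near each base point used below. At such a point, $F_1$ and $F_2$ have zero derivatives in $(\tau,\omega)$, and $F_3$ has zero derivatives in $(q,\lambda,u)$. Moreover,
\[
\partial_\omega F_3=qb\,\E U_e^2,\qquad\partial_\tau F_3=-\Big(1+\frac{2q}{\lambda f''(b)}\Big)\E U_e^2 .
\]
Any smooth branch of solutions through the base point, parametrized by $\omega$, therefore satisfies
\begin{equation}\label{eq:slope}
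\tau=(k+o(1))\,\omega,\qquad k=\frac{qb}{1+2q/(\lambda f''(b))}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lowf}(a) and (b)}
Choose $0<a<1<b$ with $\ch(a,b)=\eps$ and $f'(b)-f'(a)<\Lambda$. There is a base point with weights $a$ and $b$, with $q=(1-a)/(b-a)$ and $1/\lambda=f'(b)-f'(a)$. Choose $h_0$ with $(1+h_0)^2/\lambda<\Lambda$, and keep $q$ fixed.

Up to sign and order, the Jacobian of $(F_1,F_2)$ in $(\lambda,u)$ is the Hessian of $\Psi$ in these variables. As in Appendix~\ref{app:f}, it is nonsingular because $s$ takes two values at which $\varphi'>0$. The implicit function theorem solves \eqref{eq:kkt} for $(\tau,\lambda,u)$ in terms of $\omega$.

Let $\alpha$ range over $\{\pm\sigma\}^d$, with $\sigma^2=1/(16nq)$. These vectors have equal norm, so $\ts=k_n\alpha/\nu$ for a common $k_n\to k$. For large $n$, neighbors satisfy
\[
\KL(P_{q,\alpha}\|P_{q,\alpha'})\le q\,\E\frac{\ip{\alpha-\alpha'}U^2}{1-\ip{\alpha'}U^2}\le8q\sigma^2=\frac1{2n}.
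\]
Lemma~\ref{lem:test} gives risk at least $ck^2d/(q\nu^2n)$. This proves (a).

For (b), put $L=\Lambda-1\ge4+4\eps$. For $0<m\le1/2$, let $a=1-m+me^{-L}$, $b=ae^L$ and $q=m/b$. Then $qb+(1-q)a=1$ and
\[
\ch(a,b)=mL+\log a\in[m(L-2),\,mL].
\]
So $\ch(a,b)=\eps$ for some $m\in[\eps/L,2\eps/L]$. Here $1/\lambda=L$, $k=m/(1+2mL)\ge m/(1+4\eps)$ and $b\ge e^L/2$. Hence
\[
\frac{k^2}q\ge\frac{mb}{(1+4\eps)^2}\ge c(\eps)\frac{J}{\log J},
\]
which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lowf}(c)}
Fix $\Lambda_0<1/\lambda_1<1/\lambda_2<\Lambda$, and choose $h_0$ with $(1+h_0)^2/\lambda_2\le\Lambda$. Let $b=b_\eps$ and $q=1/b$. For each $\lambda=\lambda_j$, the choice $u=1-\lambda f'(b)$ gives a base point. Indeed, on $\{y=0\}$ we have $s=f'(b)-1/\lambda<f'(0)$. The weight there is zero, and it remains zero nearby.

This time keep $\lambda$ fixed. The Jacobian of $(F_1,F_2)$ in $(q,u)$ has columns
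\[
\big(b,\ f(b)-f(0)\big)\qquad\text{and}\qquad-\frac q{\lambda f''(b)}\big(1,\ f'(b)\big).
\]
It is nonsingular, since $bf'(b)>f(b)-f(0)$. So \eqref{eq:kkt} has $C^2$ solutions $(\tau_j,q_j,u_j)$ as functions of $\omega$, with $q_j'(0)=u_j'(0)=0$.

At the base point, each second derivative of $F_1$ or $F_2$ in $(\tau,\omega)$ equals $\E U_e^2\le1$ times a constant determined by $(f,\eps,\lambda_j)$. Thus $|q_j-1/b|\le C\omega^2$ for small $\omega$, with $C=C(f,\eps,\Lambda)$.

The laws $P_{q_1,\omega e}$ and $P_{q_2,\omega e}$ differ only in the probability of $\{y\ne0\}$. Their KL divergence is therefore at most $C\omega^4$. The slopes in \eqref{eq:slope} differ because $\lambda_1\ne\lambda_2$, so the two minimizers are at least $c\omega/\nu$ apart. Take $\omega=cn^{-1/4}$ and apply Lemma~\ref{lem:test}. \qed

\begin{remark}\label{rem:noise}
Replace the outcome $y=0$ by four outcomes $\pm y_0,\pm2y_0$, with $y_0$ so small that they still receive zero weight. Give them conditional probabilities $(1-q)/4+q\ip\alpha U\chi(y)$, where $\chi$ is the odd function on these four points with $\sum y\chi(y)=\sum y^3\chi(y)=-1$. The system \eqref{eq:kkt} is unchanged, and the divergence is still $O((q_1-q_2)^2)$. Conditionally on the prompt and responses, we now have $\E y=\E y^3=0$ and $\Var(y^2)\ge c$. This is the noise condition of \cite{SW25}, with $r^\star=0$.
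\end{remark}

\subsection{Proof of Theorem~\ref{thm:lowf}(d)}
Add two prompts $x_\pm$ with $\psi(x_\pm,j)=\pm\nu e\mathbf 1\{j\le M/2\}$ and $r^\star(x_\pm,j)=\mathbf 1\{j\le M/2\}$. Set $r^\star=0$ on the sphere and use no noise. Under $P_\pm$, the prompt is $x_\pm$ with probability $2q\le c_1/2$, and is uniform on the sphere otherwise. Coverage holds as before. Under $P_+$, the loss equals $(1-\ip\vartheta e)^2$ on an event $E$ of probability $q$, and is at most $h_0^2$ elsewhere.

Put $a(\lambda)=\varphi(f'(\infty)-1/\lambda)$, so that $a(1/\Lambda_\infty)=a_\eps$. Choose a compact interval $I\subset(1/\Lambda,\infty)$ with $1/\Lambda_\infty$ in its interior and with $0<a(\lambda)<1$ on $I$.

Fix $\theta\in\Theta$ and $\lambda\in I$. As the value of $s$ on $E$ rises from $0$ to $f'(\infty)$, $P_+w$ increases strictly and continuously from at most $1$ to $\infty$. So a unique $u$, continuous in $\lambda$, gives $P_+w=1$. For small $h_0$, off $E$ we have
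\[
w\le\varphi\big(f'(\infty)-(1-2h_0)/\lambda\big)\le1-c_3
\]
for some $c_3>0$. Hence $Q=wP_+$ has $Q(E)\ge c_3$, and $s\to f'(\infty)$ on $E$ as $q\to0$.

It follows that, as $q,h_0\to0$, we have $w\to a(\lambda)$ off $E$ and $P_+f(w)\to\ch(a(\lambda),\infty)$, uniformly in $\theta$ and $\lambda$. The limit is strictly monotone in $\lambda$ and equals $\eps$ at $1/\Lambda_\infty$. For all small $q$ and $h_0$, the intermediate value theorem therefore gives Assumption~\ref{as:dual}.

The derivative of $Q\ell_\theta$ with respect to $\vartheta$ in the direction $e$ is at most $-2c_3(1-h_0)+2h_0\sqrt d$. Fix $h_0$ so small that this is negative. By Lemma~\ref{lem:density}(c), the minimizer is not interior, so $\|\ts(P_+)\|_2=B$. By symmetry, $\ts(P_-)=-\ts(P_+)$. The two sample laws are within $2nq$ in total variation. Taking $q\le1/(4n)$ in Lemma~\ref{lem:test} gives risk at least $B^2/4$. \qed

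\section{Proof of the Wasserstein Lower Bound}
We prove Theorem~\ref{thm:loww}. Let $\sigma=1/(16\sqrt n)$ and $\nu^2=150\kappa\le1$. Choose $\bar\gamma$ with $1/\bar\gamma\in16\mathbb N$ and $\max\{\gamma,\sigma\}\le\bar\gamma\le2\max\{\gamma,\sigma\}$. For a small universal $c_0\le1/160$, put
\[
\rho=\min\{1,\ \bar\gamma\nu/\sqrt\sigma\},\qquad B=\frac{c_0\rho\sigma}{\bar\gamma\nu^2}.
\]
Then $B\rho\le c_0\bar\gamma$ and $B\nu\le c_0\sqrt\sigma$. In particular, $B\le1$ when $n\ge\kappa^{-2}$.

\emph{The design.} Fix a smooth $\chi$ supported in $[-2,2]$, with $|\chi|\le2$ and $\chi(u)=u$ for $|u|\le3/2$. For $x\in[0,1]$, define
\[
\phi(x)=\rho\,\chi\Big(\frac{x-1/4}{\bar\gamma}\Big)+\nu\,\chi\big(16(x-3/4)\big),\qquad
Y(x)=1+\int_0^x\Big(4-u-\arctan\frac{u-1/4}{\bar\gamma}\Big)du .
\]
The two bumps of $\phi$ have disjoint supports. We have $1\le Y\le7$ and $1\le Y'\le6$. Also $W=-Y''$ is at least $1$ everywhere, and at least $1/(5\bar\gamma)$ on the first bump.

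The prompts are $[0,1]$ if $\gamma=0$, and the grid $\bar\gamma\mathbb Z\cap[0,1]$ if $\gamma>0$. The actions are $\pm1$, with
\[
\psi(x,\pm1)=\pm\frac{\phi(x)}{2\sqrt{Y(x)}},\qquad r^\star(x,\pm1)=\pm\frac{\sqrt{Y(x)}}2 .
\]
The reward is linear in the known feature $r^\star/2$, with $F=2$. Take $\theta_t=0$. When $a^1\ne a^2$ there is no noise, and the loss is
\[
E_\theta(x)=Y-2\theta\phi+\theta^2\phi^2/Y .
\]
When $a^1=a^2$, let $y=\pm\sqrt{Y(1)}$ with a fair sign. The loss is then $Y(1)=E_\theta(1)$.

Thus $\mathcal Z$ consists of six copies of the prompt set, and $K_g\le3$. Let $\cc=|x-x'|$ within a copy and $\cc=1$ between copies. Then $\mathsf d=\cc^{1/p}$ is a compact metric, and the cost is $\gamma$-separated. Let $\eps^p=2^{-9}$.

\emph{Regularity.} The bounds on $B$ give $|\theta\phi|+|\theta\phi'|\le Cc_0$ and $|\theta\phi''|\le Cc_0W$. Also $|\phi|+|\phi'|\le CW$. For small $c_0$ and every $\theta\in\Theta$, it follows that
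\begin{equation}\label{eq:shape}
\tfrac12\le E_\theta'\le7,\qquad E_\theta''\le-W/2,\qquad|\partial_x\partial_\theta E_\theta|\le C|E_\theta''| .
\end{equation}
So $E_\theta$ is increasing and strictly concave. The points of largest loss are those with $x=1$ or $a^1=a^2$, and the gradient in $\theta$ vanishes at all of them. Leaving a copy is never better than moving to its endpoint $1$. It is equally good only if the destination has largest loss.

Suppose $\gamma=0$. A point with $a^1=a^2$ can only move to points of largest loss. For a point $x$ with $a^1\ne a^2$, the best destination within its copy is the point $x_\Delta\ge x$ at which $E_\theta'$ equals the projection of $\Delta$ onto $[E_\theta'(1),E_\theta'(x)]$. By \eqref{eq:shape},
\[
|\partial_\theta E_\theta(x_\Delta)-\partial_\theta E_\theta(x_{\Delta'})|\le C|E_\theta'(x_\Delta)-E_\theta'(x_{\Delta'})|\le C|\Delta-\Delta'| .
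\]
This proves (ii). For $\Delta\ge7$ no point moves, so the dual objective is strictly increasing there. This proves (i).

\emph{The two laws.} Under $P_j$, the prompt has mass $q_j$ at $0$, mass $1/4$ at each of $11/16$ and $13/16$, and mass $1/2-q_j$ at $1$. Here $q_0=1/64$ and $q_1=q_0/(1+4\sigma)\ge1/80$. Then
\[
\KL(P_1\|P_0)\le2(q_0-q_1)^2/q_0\le\sigma^2/2\le1/(2n).
\]
The points with $a^1\ne a^2$ and $x\in\{11/16,13/16\}$ have total mass $1/4$. A plan moves mass at most $1/16$ at cost above $1/32$. So every law in the ball gives mass at least $3/16$ to points with $a^1\ne a^2$ and $|\phi|\ge\nu/2$. Hence $\Sigma_Q\ge3\nu^2/448\ge\kappa$.

\emph{The minimizers.} Consider the plan that moves only the mass $q_j/2$ at $x=0$ with $a^1\ne a^2$. Under $P_0$, it sends this mass to $1/4$. Under $P_1$, it sends it to $1/4+\sigma$ if $\gamma=0$. On the grid, it instead sends a fraction $\sigma/\bar\gamma$ to $1/4+\bar\gamma$ and the rest to $1/4$. Each of these plans costs exactly $\eps^p$.

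By \eqref{eq:shape} and Lemma~\ref{lem:ot}, these plans are optimal for every $\theta\in\Theta$. The multiplier is the slope of $E_\theta$ at the destination, or the slope of the chord when the mass is split. Hence $\cL(\theta)=\mathrm{const}-2m_j\theta+s_j\theta^2$, where $s_j>0$ and
\[
m_0=0,\qquad m_1=\frac{q_1\rho\sigma}{2\bar\gamma},\qquad s_1\le\frac{\nu^2}4+\frac{\rho^2\sigma}{\bar\gamma}\le\nu^2 .
\]
Since $m_1/s_1\ge B$, we get $\ts(P_0)=0$ and $\ts(P_1)=B$. Finally,
\[
B^2=c_0^2\min\Big\{\frac{\sigma^2}{\bar\gamma^2\nu^4},\ \frac\sigma{\nu^2}\Big\}\gtrsim\frac1\kappa\min\Big\{\frac1{\kappa\gamma^2n},\ \frac1{\sqrt n}\Big\}.
\]
Lemma~\ref{lem:test} completes the proof. \qed

\end{document}
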